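\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{bem}[thm]{Remark}
\newtheorem{bsp}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Xn}{\mathcal{X}_n}
\newcommand{\vt}{\vartheta}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{Likelihood Theory for Mean-preserving Rounding Integer-valued ARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mean-preserving rounding yields ARMA-type models for $\Z$-valued time series with simple moment properties. Their maximum likelihood (ML) estimation, however, has been confined to pure autoregressions and supported only by simulations. We develop a likelihood theory for arbitrary orders under the classical root and coprimeness conditions. If the innovations are unbounded with finite mean, the coefficients and the entire innovation distribution are identifiable. Given a moment of order greater than one, the semiparametric ML estimator over a compact set of coefficients is strongly consistent. For regular parametric innovations with exponential tails, such as Skellam innovations, the limit behavior at interior parameters depends on the arithmetic of the coefficients. For Lebesgue-almost all coefficients, the ML estimator is asymptotically normal and efficient. For pure autoregressions, we find the limit law without arithmetic restrictions; it is normal if and only if the coefficients and~1 are rationally independent. In an explicit open region of ARMA$(1,1)$ models, rational coefficients are estimated faster than at rate $\sqrt n$, and the usual normal limit fails on a residual set of parameters.
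\end{abstract}

\section{Introduction}
Many models for discrete-valued time series are designed to imitate the autoregressive moving-average (ARMA) models of the real-valued case, see Wei\ss{} (2018) for an overview. For pure autoregressions, the analogy extends to statistical theory. In the thinning-based INAR$(p)$ model, for example, maximum likelihood (ML) estimation is efficient even if the innovation distribution is left unspecified (Drost et al., 2009). Once an MA-part is added, the innovations become latent states. The likelihood can sometimes still be evaluated by a forward algorithm (Bracher and N\v{e}mcov\'a, 2025), but much less is known about its maximizer.

For time series with range $\Z$, a natural construction is to round the ARMA recursion. Kachour and Yao (2009) and Kachour (2014) studied autoregressions with deterministic rounding, where rational coefficients already cause difficulties for identification. Random rounding was used by Liu and Yuan (2013), and Wei\ss{} and Zhu (2024) built their mean-preserving rounded ARMA (MRARMA) models on it. One of their main arguments for these models is that they are identifiable and accessible to ML estimation. But they give no proof of identifiability, they define the ML estimator only for pure autoregressions, and they assess it by simulation. They describe the general case as difficult, and they propose a semiparametric specification as future research.

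The usual theory of hidden Markov models does not close this gap. The normality theorems of Bickel et al.\ (1998) and Douc et al.\ (2004) require smooth dependence on the parameter and strong positivity of the hidden transitions, and the consistency theorem of Douc et al.\ (2011) requires an ergodic chain at every parameter. In an MRARMA model, the state space is infinite, most transitions are impossible, and the set of possible transitions changes with the parameter. The transition probabilities have kinks along a dense family of hyperplanes, so there is no open set on which they are all smooth.

In this article, we provide a likelihood theory for all orders $(p,q)$ under the classical conditions on the AR and MA polynomials. For unbounded innovations with a moment of order greater than one, we prove identifiability and strong consistency without specifying the innovation distribution. For regular parametric innovations, we prove asymptotic normality and efficiency for almost all coefficients. We also show that an exceptional set is unavoidable. If some nontrivial integer combination of the coefficients is an integer, then the limit law in a pure autoregression is not normal, and with an MA-part even the rate of convergence can change.

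The model and its likelihood are presented in Section~\ref{S2}. Section~\ref{S3} contains the results on identifiability, consistency and efficiency, and Section~\ref{S4} treats the exceptional coefficients. Section~\ref{S5} concludes. All proofs are given in the appendices.

\section{The MRARMA Model and Its Likelihood}
\label{S2}

\subsection{Model Definition}
Mean-preserving rounding is defined by $\langle z\rangle=\lfloor z+V\rfloor$ with $V$ uniform on $[0,1)$. So $P(\langle z\rangle=k)=\Lambda(k-z)$, where $\Lambda(u)=\max\{1-|u|,0\}$. The MRARMA$(p,q)$ model, with $d=p+q\ge1$, is
\begin{equation}
X_t=\epsilon_t+R_t,\qquad R_t=\langle Z_{t-1}\rangle,\qquad Z_{t-1}=\vt^\top Y_{t-1},
\end{equation}
where $\vt=(\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)^\top$ and $Y_t=(X_t,\ldots,X_{t-p+1},\epsilon_t,\ldots,\epsilon_{t-q+1})^\top$. The innovations $\epsilon_t$ are i.\,i.\,d.\ with probability mass function (pmf) $f$ on $\Z$, and each rounding uses a new independent $V_t$. Put $\theta=(\vt,f)$ and $\F_t=\sigma(X_u,\epsilon_u:u\le t)$. By a \emph{solution}, we mean a process with
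\begin{equation}
\label{kernel}
\begin{gathered}
P(X_t=x,\ \epsilon_t=e\mid\F_{t-1})=w_\theta(x,e\mid Y_{t-1}),\\
w_\theta(x,e\mid y)=f(e)\,\Lambda(x-e-\vt^\top y).
\end{gathered}
\end{equation}
In particular, $\epsilon_t$ is independent of $(\F_{t-1},R_t)$. We write $P_{\theta,s}$ for the law of the solution with start $Y_0=s$. A path $(x_t,e_t)$ is \emph{admissible} if all its weights $w_\theta$ are positive.

Let $\alpha(z)=1-\sum_i\alpha_iz^i$ and $\beta(z)=1+\sum_j\beta_jz^j$, and let $\mathcal D$ be the open set of all $\vt$ for which neither polynomial has a zero in $|z|\le1$. With the backshift operator $B$,
\begin{equation}
\label{arma}
W_t:=\alpha(B)X_t=\beta(B)\epsilon_t+U_t,\qquad U_t=R_t-Z_{t-1}\in(-1,1),
\end{equation}
and $\E[U_t\mid\F_{t-1}]=0$. Throughout, $C,c>0$ and $\rho\in(0,1)$ are constants that may change from line to line. Solving \eqref{arma} shows, locally uniformly in $\vt\in\mathcal D$, that an admissible path with start $s$ satisfies
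\begin{equation}
\label{bound}
\textstyle |e_t|\le C\big(1+\rho^t|s|+\sum_{j=0}^{t-1}\rho^j|x_{t-j}|\big),
\end{equation}
and likewise with $x$ and $e$ interchanged. Two admissible paths with the same observations and with starts $s,s'$ satisfy
\begin{equation}
\label{window}
|e_t-e_t'|\le C\,(1+\rho^t|s-s'|).
\end{equation}
If $\E|\epsilon_t|<\infty$, the laws of $Y_t$ are thus tight, and any limit point of their Ces\`aro averages yields a stationary solution. Every stationary solution satisfies
\begin{equation}
\label{linear}
X_t=\frac{\beta(B)}{\alpha(B)}\,\epsilon_t+O(1),\qquad \epsilon_t=\pi(B)X_t+O(1),\qquad \pi=\frac\alpha\beta,
\end{equation}
where the $O(1)$-terms are bounded by a deterministic constant. We always assume that the data $X_{1:n}=(X_1,\ldots,X_n)$ come from some stationary solution with parameter $\theta_0=(\vt_0,f_0)$. Uniqueness or ergodicity of this solution is not assumed.

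\subsection{Likelihood Computation}
As the pre-sample values are unknown, we average over $\Sn=\{s\in\Z^d:|s|\le\ln n\}$ and define
$$
L_n(\theta;x)=\frac1{\#\Sn}\sum_{s\in\Sn}P_{\theta,s}(X_{1:n}=x),\qquad \ell_n(\theta)=\ln L_n(\theta;X_{1:n}).
$$
To compute $L_n$, start with the uniform distribution on $\Sn$. At time $t$, multiply the mass of each state $y$ by $w_\theta(x_t,e\mid y)$ and pass it to the corresponding successor, for the at most two admissible values of $e$. The total mass at time $n$ is $L_n$. By \eqref{window}, at most $C(1+\rho^t\ln n)^d$ states carry mass at time $t$. So $L_n$ is obtained exactly in $O(n)$ operations, although the hidden state space is infinite.

The parameter space is $\Theta=\mathcal C\times\mathcal P\ni\theta_0$, where $\mathcal C\subset\mathcal D$ is compact and $\mathcal P$ is a set of pmfs. The ML estimator $\hat\theta_n=(\hat\vt_n,\hat f_n)$ is any global maximizer of $\ell_n$ over $\Theta$. A maximizer exists for the parametric families considered below. It also exists if $\mathcal P$ consists of all pmfs, because $L_n$ is a continuous function of $\vt$ and finitely many $f(k)$.

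\section{Asymptotics of Maximum Likelihood Estimation}
\label{S3}

\subsection{Identifiability and Consistency}
We use the identifiability condition of ordinary ARMA models, together with unbounded innovations.
\begin{itemize}
\item[(A1)] $\vt_0\in\mathcal D$, its polynomials $\alpha$ and $\beta$ are coprime, and $\deg\alpha=p$ or $\deg\beta=q$. The pmf $f_0$ has infinite support and a finite mean.
\end{itemize}
For $q=0$, this allows $\alpha_p=0$.

\begin{thm}
\label{Tid}
Suppose (A1). Consider any stationary MRARMA$(p,q)$ solution with $\vt\in\mathcal D$ and with an innovation pmf $f$ of finite mean. If its process $(X_t)$ has the same law as the data, then $\vt=\vt_0$ and $f=f_0$.
\end{thm}

\begin{thm}
\label{Tcons}
Suppose (A1) and $\E|\epsilon_t|^\nu<\infty$ for some $\nu>1$. Let $\mathcal P$ be any set of pmfs containing $f_0$, for example the set of all pmfs on $\Z$. Then every sequence of estimators $\hat\theta_n\in\Theta$ with $\ell_n(\hat\theta_n)\ge\ell_n(\theta_0)$ satisfies
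$$
\textstyle \hat\vt_n\to\vt_0\quad\text{and}\quad\sum_k|\hat f_n(k)-f_0(k)|\to0\qquad\text{almost surely.}
$$
\end{thm}
The proofs are given in Appendices~\ref{Aid} and~\ref{Acons}. Neither theorem has an arithmetic condition.

\subsection{Asymptotic Normality and Efficiency}
From now on, the innovation family is parametric, and $\theta=(\vt,\lambda)$.
\begin{itemize}
\item[(A2)] $\mathcal P=\{f_\lambda:\lambda\in\mathcal L\}$ with a compact convex Euclidean set $\mathcal L$, and $\theta_0$ is interior to $\mathcal C\times\mathcal L$. The $f_\lambda$ are distinct and positive on $\Z$, with $\sup_\lambda\sum_ke^{c|k|}f_\lambda(k)<\infty$. The function $\ln f_\lambda(k)$ has continuous $\lambda$-derivatives of orders one to three, bounded by $C(1+|k|)^C$. The Fisher information of the family is nonsingular.
\end{itemize}

\begin{bsp}
\label{Skellam}
The Skellam family satisfies the conditions on $f_\lambda$ on each compact rectangle in $(0,\infty)^2$. Its partial derivatives are $f_\lambda(k\mp1)-f_\lambda(k)$. Furthermore, $f_\lambda(k)$ is of exact order $\lambda_1^k/k!$ for $k\ge0$ and $\lambda_2^{|k|}/|k|!$ for $k\le0$, so $f_\lambda(k\pm1)\le C(1+|k|)f_\lambda(k)$.
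\end{bsp}

We call $\vt$ \emph{resonant} if $k^\top\vt\in\Z$ for some $k\in\Z^d\setminus\{0\}$. We call it \emph{Diophantine} if, for some $c,\tau>0$,
\begin{equation}
\label{dio}
\operatorname{dist}(k^\top\vt,\Z)\ge c\,|k|^{-\tau}\qquad\text{for all }k\in\Z^d\setminus\{0\}.
\end{equation}
By the Borel--Cantelli lemma, Lebesgue-almost every $\vt$ is Diophantine. Almost every $\vt\in\mathcal D$ also satisfies the polynomial conditions in (A1). The following theorem is our main result; the case $q=0$ is covered by Theorem~\ref{Tar}.

\begin{thm}
\label{Tnorm}
Let $q\ge1$. Suppose (A1), (A2), and that $\vt_0$ is Diophantine. Then there is a positive definite matrix $I$ with the following properties.
\begin{itemize}
\item[(1)] $\sqrt n\,(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,I^{-1})$.
\item[(2)] With probability tending to one, $\ell_n$ is twice differentiable at $\hat\theta_n$, and $-n^{-1}\nabla^2\ell_n(\hat\theta_n)\to I$ in probability.
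\item[(3)] The experiments of observing $(Y_0,X_{1:n})$ are locally asymptotically normal at $\theta_0$ with information $I$, and $\hat\theta_n$ is regular. Hence, it is efficient in the sense of the convolution theorem, even among estimators that know the pre-sample values.
\end{itemize}
\end{thm}
The proof is given in Appendix~\ref{Anorm}. It uses the arithmetic of $\vt_0$ in two ways. Rational independence produces recurrent patterns of rounding errors after which the hidden state forgets its past. Condition \eqref{dio} then keeps all kinks of $\ell_n$ at a distance of at least $(\ln n)^{-C}$ from $\theta_0$, with high probability, and this is much larger than the estimation error.

\section{Parameter Estimation at Resonant Coefficients}
\label{S4}

\subsection{Pure Autoregressions}
Let $q=0$ and $m_\theta(y,x)=\ln\sum_ew_\theta(x,e\mid y)$. Here, we consider the estimator of Wei\ss{} and Zhu (2024), namely a maximizer $\tilde\theta_n$ of $\sum_{t=p+1}^nm_\theta(Y_{t-1},X_t)$ over $\Theta$. For a direction $h=(h_\vt,h_\lambda)$, let $\dot m_h$ be the one-sided derivative of $m_\theta(Y_0,X_1)$ at $\theta_0$. Put
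$$
\Gamma=\{y\in\Z^p\setminus\{0\}:\vt_0^\top y\in\Z\},\qquad H=\{h:h_\vt^\top y=0\text{ for all }y\in\Gamma\}.
$$

\begin{thm}
\label{Tar}
Let $q=0$. Suppose (A1), (A2), and $f_\lambda(k\pm1)\le C(1+|k|)^Cf_\lambda(k)$. Let $\mathbb G$ be the continuous centered Gaussian process with covariances $\E[\dot m_h\dot m_{h'}]$. Then $\sqrt n\,(\tilde\theta_n-\theta_0)$ converges in distribution to the almost surely unique maximizer $\hat h$ of $\mathbb G(h)-\frac12\E[\dot m_h^2]$.
\begin{itemize}
\item[(1)] If $\vt_0$ is not resonant, then $\hat h$ is normal and $\tilde\theta_n$ is efficient.
\item[(2)] If $\vt_0$ is resonant, then $0<P(\hat h\in H)<1$. In particular, $\hat h$ is not normal.
\end{itemize}
\end{thm}
The proof is given in Appendix~\ref{Aar}.

\begin{bem}
Every vector with a zero coefficient is resonant. So the hypothesis $\alpha_p=0$, which is tested in order selection, always belongs to case~(2). Kinks can also matter in small samples. For the Swedish population data, Wei\ss{} and Zhu (2024) report $\hat\alpha_1=0.500$ with a Hessian-based standard error of $0.005$ in the first-order model, against $0.061$ in the second-order model. This suggests that the first Hessian was evaluated numerically across the kink at $1/2$.
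\end{bem}

\subsection{Models with a Moving-average Part}
At a resonance, a rounding that is impossible under $\theta_0$ has a small positive probability under nearby parameters. If $q\ge1$, its effect can persist in the hidden state and be amplified by later observations. To show this, let $p=q=1$ and consider the region
\begin{equation}
\label{region}
0<\alpha_1+\beta_1\le-\beta_1,\qquad 1<2\alpha_1\le1-\beta_1 .
\end{equation}
Put $a=P(\epsilon_t\ge1)$, $b=(2\alpha_1-1)\,P(\epsilon_t=0)$ and $\gamma^*=1-\ln b/\ln a$. Then $\gamma^*>1/2$ iff $b^2>a$.

\begin{thm}
\label{Tfast}
Let $p=q=1$, and suppose (A2).
\begin{itemize}
\item[(1)] Let $\theta_0$ satisfy \eqref{region} and $b>a$. If $k\in\Z^2$ and $k^\top\vt_0\in\Z$, then $k^\top(\hat\vt_n-\vt_0)=o_P(n^{-\gamma})$ for all $\gamma<\gamma^*$. In particular, $\hat\vt_n-\vt_0=o_P(n^{-\gamma})$ if both coefficients are rational.
\item[(2)] Let $\mathcal O$ be the open set of interior parameters at which \eqref{region} holds strictly and $b^2>a$. For every $\theta_0$ in a dense $G_\delta$-subset of $\mathcal O$, we have $\sqrt n\,(\hat\vt_n-\vt_0)\to0$ in probability along a subsequence.
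\end{itemize}
\end{thm}
The proof is given in Appendix~\ref{Afast}. Within $\mathcal O$, the conclusion of Theorem~\ref{Tnorm} therefore holds on a set that has full measure but is of first category. Since the resonant parameters are of first category as well, \eqref{dio} cannot be weakened to non-resonance, in contrast to Theorem~\ref{Tar}.

\begin{bsp}
Let $(\alpha_1,\beta_1)=(3/4,-1/2)$. For Skellam innovations with $\lambda=(0.142,0.230)$, the values that Wei\ss{} and Zhu (2024) estimate for their SABIC ticks data, we get $a\approx0.107$, $b\approx0.356$ and $\gamma^*\approx0.54$. As $\lambda_1\to0$, we have $\gamma^*\to1$. So rates arbitrarily close to $n$ occur within the Skellam-MRARMA$(1,1)$ model.
\end{bsp}

\section{Conclusions and Future Research}
\label{S5}
Under the stated conditions, MRARMA models of all orders are identifiable and can be estimated consistently by ML without specifying the innovation distribution. In regular parametric models, ML estimation is asymptotically normal and efficient for almost all coefficients, while resonances lead to non-normal limits and can lead to faster rates.

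Several questions remain open. First, for $q\ge1$, we have not determined the limit law at non-Diophantine coefficients, and we do not claim that $\gamma^*$ is the exact exponent. Second, Theorem~\ref{Tnorm} is a pointwise result, and confidence sets that are valid uniformly near resonances would be useful in practice. Finally, it would be interesting to know whether the semiparametric estimator of Theorem~\ref{Tcons} is efficient.

\appendix

\section{Proof of Theorem \ref{Tid}}
\label{Aid}
Let $\pi_0$ and $\pi$ be the two series in \eqref{linear}. Both $\E[\pi_0(B)X_t\mid X_u,u<t]$ and $\E[\pi(B)X_t\mid X_u,u<t]$ are bounded. Their difference equals $(\pi-\pi_0)(B)X_t$, as both series have constant term one. Suppose that $\pi\ne\pi_0$, with the first difference at lag $j$. In the true model, this bounded variable is then a nonzero multiple of $\epsilon_{t-j}$ plus a variable independent of $\epsilon_{t-j}$. This contradicts the infinite support of $f_0$. So $\pi=\pi_0$, and (A1) gives $\vt=\vt_0$.

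It remains to recover $f$ from $\vt$ and the law of $(X_t)$. Let $\varphi(s)=\E[e^{is\epsilon_t}]$. Then
\begin{equation}
\label{factor}
\E[e^{isX_1}\mid X_u,u\le0]=\varphi(s)\,Q(s),\qquad Q(s)=\E[e^{isR_1}\mid X_u,u\le0].
\end{equation}
By \eqref{linear}, $R_1=X_1-\epsilon_1$ is within a constant of a function of $(X_u)_{u\le0}$. So $Q$ is a trigonometric polynomial with $Q(0)=1$. Its zeros are isolated, and hence it suffices to determine $Q$.

Let $r=\deg\beta$. If $r=0$, then $Q$ is determined by $\vt$. If $r\ge1$, we look at the last MA lag, as in the cumulant method of Giannakis (1987). The mean $\mu=\E[\epsilon_t]=\E[W_t]/\beta(1)$ is determined, and $\E[W_r\mid\F_0]=\beta_r\epsilon_0+\mu(\beta(1)-\beta_r)$. Since $X_0=\epsilon_0+R_0$ has independent summands,
\begin{equation}
\label{lastlag}
\frac{\E[W_r\,e^{isX_0}]}{\E[e^{isX_0}]}=\beta_r\,\frac{\varphi'(s)}{i\varphi(s)}+\mu\,(\beta(1)-\beta_r)
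\end{equation}
for small $|s|$. This determines $\varphi$ near zero. By \eqref{factor}, it determines $Q$ near zero and thus everywhere. \qed

\section{Proof of Theorem \ref{Tcons}}
\label{Acons}
The following lemma says that the data look typical for the fitted parameter. Bounds of this kind are classical, see Wong and Shen (1995) and Douc et al.\ (2011). The additional difficulty here is that the support of the weights moves with $\vt$. Let $\ln n\le M_n\le n$ and $\Xn=\{x\in\Z^n:\max_t|x_t|\le M_n\}$.

\begin{lem}
\label{Lnet}
For large $n$, there is a map $\theta\mapsto\theta^\circ$ from $\Theta$ onto a finite set $\Theta_n$ of parameters (not necessarily in $\Theta$), with $\ln\#\Theta_n\le CM_n\ln n$, $|\vt^\circ-\vt|\le C/n$, and $|f^\circ(k)-f(k)|\le C/n$ for $|k|\le M_n$, such that the following holds. If $\ell_n(\hat\theta_n)\ge\ell_n(\theta_0)$, then for any sets $\mathcal B_\theta\subset\Xn$,
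\begin{equation}
\label{transfer}
P\big(Y_0\in\Sn,\ X_{1:n}\in\mathcal B_{\hat\theta_n^\circ}\big)\le C\,\#\Sn\,\#\Theta_n\max_{\theta\in\Theta_n,\,s\in\Sn}P_{\theta,s}(X_{1:n}\in\mathcal B_\theta).
\end{equation}
Under (A2) with $M_n=\ln^2n$, one can take $\theta^\circ=(\vt^\circ,\lambda^\circ)$ with $\lambda^\circ\in\mathcal L$, $|\theta^\circ-\theta|\le C/n$ and $\#\Theta_n\le n^C$.
\end{lem}

\begin{proof}
By \eqref{bound}, all states and innovations that contribute to $L_n(\theta;x)$ for $x\in\Xn$ are bounded by an integer $K\le CM_n$. The hyperplanes $\{\vt:y^\top\vt=j\}$, with $y\in\Z^d$, $0<|y|\le K$ and $j\in\Z$, cut each unit cube into polytopes. On each polytope, all functions $\Lambda(j-y^\top\vt)$ with $|y|\le K$ are affine and nonnegative. The polytopes meeting $\mathcal C$ have at most $n^C$ vertices in total.

By Carath\'eodory's theorem, $\vt=\sum_{i=0}^dc_iv_i$ is a convex combination of vertices of its polytope. Put $\vt^\circ=\sum_i c_i^\circ v_i$ with $c_i^\circ=\lceil nc_i\rceil/\sum_j\lceil nc_j\rceil$. There are at most $n^C$ such points, and $|\vt^\circ-\vt|\le C/n$. As $c_i\le(1+C/n)c_i^\circ$, we have
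$$
\Lambda(j-y^\top\vt)\le(1+C/n)\,\Lambda(j-y^\top\vt^\circ)\qquad\text{for }|y|\le K,\ j\in\Z.
$$
Next, put $f^\circ(k)=\lceil n^2f(k)\rceil/(n^2+2K+1)$ for $|k|\le K$, with the remaining mass at $K+1$. There are at most $(n^2+1)^{2K+1}$ such pmfs. Under (A2), take instead the nearest point $\lambda^\circ$ of an $n^{-2}$-net of $\mathcal L$. In both cases, $f(k)\le(1+C/n)f^\circ(k)$ for $|k|\le K$.

It follows that $L_n(\theta;x)\le CL_n(\theta^\circ;x)$ on $\Xn$. So for $x\in\Xn$,
$$
P(Y_0\in\Sn,\ X_{1:n}=x)\le\#\Sn\,L_n(\theta_0;x)\le C\,\#\Sn\,L_n(\hat\theta_n^\circ(x);x),
$$
and summation over $x$ gives \eqref{transfer}.
\end{proof}

To prove the theorem, take $M_n=n^{1/\nu}$. By \eqref{linear}, $\E|X_t|^\nu<\infty$. So almost surely, $Y_0\in\Sn$ and $X_{1:n}\in\Xn$ for all large $n$.

Regard the pairs $(x,e)$ as letters, and let $n(\mathbf z)$ count the occurrences of a word $\mathbf z$ in a path of length $n$. A word of length at least $\max\{p,q\}$ determines a final state $y(\mathbf z)$. Call an admissible path with start in $\Sn$ \emph{$\theta$-typical} if
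\begin{equation}
\label{typical}
\big|n(\mathbf z\,(x,e))-w_\theta(x,e\mid y(\mathbf z))\,n(\mathbf z)\big|\le n/\ln n
\end{equation}
for all such words $\mathbf z\,(x,e)$ whose length and entries are at most $\ln\ln n$ in modulus. For large $n$, these are fewer than $n$ conditions. Up to one boundary term, each difference is a $P_{\theta,s}$-martingale with bounded increments. By Azuma's inequality, the path fails to be typical with probability at most $C\exp(-cn/\ln^2n)$.

Let $\mathcal B_\theta$ consist of those $x\in\Xn$ that carry no $\theta$-typical path. Then the bound \eqref{transfer} is summable in $n$. Hence, almost surely for large $n$, the data carry a $\hat\theta_n^\circ$-typical path. Likewise, the true path is eventually $\theta_0$-typical. By the ergodic theorem and \eqref{bound}, $n^{-1}\sum_t(|x_t|+|e_t|)$ stays bounded along both paths.

Fix such a realization. Each subsequence has a further subsequence along which $\hat\vt_n\to\vt^*\in\mathcal C$, $\hat f_n\to f^*$ pointwise, and all word frequencies of both paths converge. By the moment bound, the two limits are laws of stationary processes with finite means. By \eqref{typical}, they satisfy \eqref{kernel} with $(\vt^*,f^*)$ and $\theta_0$, respectively. In particular, $f^*$ is a pmf. Both paths have the same observations, so the two limits have the same $X$-marginal. Theorem~\ref{Tid}, which applies to any stationary solution at $\theta_0$, gives $(\vt^*,f^*)=\theta_0$. Scheff\'e's lemma completes the proof. \qed

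\section{Proof of Theorem \ref{Tnorm}}
\label{Anorm}
By Theorem~\ref{Tcons} and (A2), $\hat\theta_n\to\theta_0$. By (A2) and \eqref{bound}, all variables $X_t,\epsilon_t$ have exponential tails, uniformly in $\theta$, apart from the term $C\rho^t|s|$ due to the start. We call a quantity \emph{negligible} if it is $O(\exp(-c\ln^2n))$.

Put $g_t(\theta)=\ln w_\theta(X_t,\epsilon_t\mid Y_{t-1})$, with gradient $\dot g_t$ and Hessian $\ddot g_t$ at $\theta_0$. For $y=0$, the rounding weight does not depend on $\vt$. For $y\neq0$, \eqref{dio} keeps $\vt_0^\top y$ at distance $c|y|^{-\tau}$ from the kinks of $\Lambda$. This gives the following property for all $M\ge2$.
\begin{itemize}
\item[(S)] If $|x|,|e|,|y|\le M$ and $|\theta-\theta_0|\le M^{-C}$, then $\frac12w_{\theta_0}\le w_\theta\le2w_{\theta_0}$ at $(x,e\mid y)$. Where these weights are positive, the derivatives of $\ln w_\theta$ of orders one to three are bounded by $M^C$.
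\end{itemize}
Hence, $\dot g_t$ and $\ddot g_t$ have all moments. Differentiating $\sum_{x,e}w_\theta=1$ shows that $\dot g_t$ and $\ddot g_t+\dot g_t\dot g_t^\top$ are $\F_t$-martingale differences.

\subsection{Coupling}
The first lemma uses the minimum principle for transition operators, as in Conze and Raugi (1990).

\begin{lem}
\label{Lzero}
Let $1,a_1,\ldots,a_m$ be rationally independent, and let $1-\sum_ia_iz^i$ have no zero in $|z|\le1$. For the Markov chain on $\Z^m$ given by $D_t=\langle\sum_ia_iD_{t-i}\rangle$, the absorbing state $0$ is accessible from every state.
\end{lem}

\begin{proof}
The states accessible from a given state form a finite closed set, which carries a stationary law. Let $\mathbf D$ have this law, and put $\Phi(\xi)=\E\cos(2\pi\xi^\top\mathbf D)$. Poisson summation gives
$$
\textstyle \E\,e^{2\pi iu\langle z\rangle}=\sum_{k\in\Z}\hat\Lambda(u+k)\,e^{2\pi i(u+k)z},\qquad \hat\Lambda(u)=\big(\frac{\sin\pi u}{\pi u}\big)^2,
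$$
and the weights sum to one. With $\mathbf a=(a_1,\ldots,a_m)$ and $\xi'=(\xi_2,\ldots,\xi_m,0)$, stationarity yields
$$
\textstyle\Phi(\xi)=\sum_k\hat\Lambda(\xi_1+k)\,\Phi\big((\xi_1+k)\mathbf a+\xi'\big).
$$
Let $\xi$ minimize $\Phi$. If $\xi_1\notin\Z$, all points on the right are minimizers. They are dense modulo $\Z^m$ by Kronecker's theorem, so $\Phi$ is constant. If $\xi_1\in\Z$, then $\xi'$ is a minimizer. After at most $m$ repetitions, we get $\min\Phi=\Phi(0)=1$. Thus, $\mathbf D=0$.
\end{proof}

\begin{lem}
\label{Lcouple}
In a neighborhood $\mathcal N$ of $\theta_0$, the stationary solution is unique in law and ergodic. Write $\E_\theta$ for its expectation. Let $G$ be a function of polynomial growth of $(X_t,\epsilon_t)_{1\le t\le m}$.
\begin{itemize}
\item[(a)] If $F$ is centered and $\F_{-j}$-measurable, $j\ge0$, then $|\E[GF]|\le C\rho^j\|G\|_4\|F\|_4$, with $C$ and $\rho$ independent of $m$.
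\item[(b)] The map $\theta\mapsto\E_\theta G$ is differentiable at $\theta_0$, with gradient $\sum_{t\le m}\E[G\dot g_t]$.
\item[(c)] Let $\bar G_n$ be the average of the shifts of $G$ within the times $1,\ldots,n$. Then $P_{\theta,s}(|\bar G_n-\E_\theta G|>n^{-1/3})$ is negligible, uniformly in $\theta\in\mathcal N$ and $s\in\Sn$.
\end{itemize}
\end{lem}

\begin{proof}
Drive two solutions with starts $s,s'$ by the same $(\epsilon_t,V_t)$. We have $\lfloor z+\delta+V\rfloor-\lfloor z+V\rfloor=\lfloor\delta+V'\rfloor$, where the fractional part $V'$ of $z+V$ is uniform. So after time $q$, the difference $X_t'-X_t$ is the chain of Lemma~\ref{Lzero} with $a_i=\alpha_i$ (it is zero if $p=0$). This chain enters a fixed finite set within $C\ln(2+|s|+|s'|)$ steps and stays there. Each state of this set has a path to $0$ of positive probability at $\theta_0$. By continuity, these finitely many probabilities are bounded below near $\theta_0$. Therefore,
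\begin{equation}
\label{couple}
P(Y_t\ne Y_t')\le C\,(1+|s|+|s'|)^C\rho^t\qquad\text{for }\theta\in\mathcal N,
\end{equation}
and the solutions agree once they have met. This gives uniqueness and hence ergodicity.

For (a), restart the process at time $-j$ from an independent stationary state. The resulting $G'$ is independent of $F$, so $\E[GF]=\E[(G-G')F]$. Now apply H\"older's inequality and \eqref{couple}.

For (b), let $h=\theta-\theta_0$ and $j=\lceil\ln^2|h|\rceil$. Start the process in state $0$ at time $-j$, and discard all paths that have an entry larger than $j$ in modulus. This changes $\E_\theta G$ and $\E_{\theta_0}G$ by $O(|h|^2)$. By (S), the likelihood ratio of each remaining path is $1+h^\top\sum_{-j<t\le m}\dot g_t+O(|h|^2j^C)$. So
$$
\textstyle\E_\theta G-\E_{\theta_0}G=h^\top\sum_{-j<t\le m}\E^{(j)}[G\dot g_t]+o(|h|),
$$
where $\E^{(j)}$ refers to $\theta_0$ and this start. By \eqref{couple}, each term converges to $\E[G\dot g_t]$. By the argument for (a), it is bounded by $C\rho^{|t|}$ uniformly in $j$. This proves (b).

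For (c), compute each shift of $G$ from a solution started in $0$ exactly $\lceil\ln^2n\rceil$ steps earlier, and truncate it at $\ln^Cn$. Outside an event of negligible probability, this changes $\bar G_n$ by $O(n^{-1}\ln^Cn)$, which accounts for the initial terms. The new terms have negligible bias and dependence range $O(\ln^2n)$. Split them into $O(\ln^2n)$ independent sequences and apply Hoeffding's inequality.
\end{proof}

\subsection{Forgetting of the Hidden State}
We construct blocks of time whose weight matrix is subrectangular in the sense of Kaijser (1975). Let $\epsilon_t+D_t$ be a second path of innovations for the same observations. By \eqref{arma}, its step at time $t$ is admissible at $\theta_0$ iff
\begin{equation}
\label{allowed}
|u-\beta(B)D_t|<1\qquad\text{for }u=U_t.
\end{equation}
(If the starts differ, this holds for $t>p$.) In particular, $|\beta(B)D_t|<2$. Let $\mathcal E$ be the set of points of $\Z^q$ in a large ball about $0$, for a norm in which the companion matrix of $\beta$ is a strict contraction. Steps with $|\beta(B)D_t|<2$ preserve $\mathcal E$. The vector $(D_t,\ldots,D_{t-q+1})$ lies in $\mathcal E$ for all $t$ if the starts $s,s'$ agree, and for $t\ge C\ln(2+|s-s'|)$ in general.

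Call $u\in(-1,1)$ \emph{regular} if $|u-\beta(B)D_t|=1$ occurs for no step from $\mathcal E$. All but finitely many $u$ are regular. For a word $\mathbf u$ of regular letters and $A\subset\mathcal E$, let $A\mathbf u$ be the set of endpoints of all paths from $A$ that satisfy \eqref{allowed} with the successive letters of $\mathbf u$. The zero path is always allowed.

\begin{lem}
\label{Lword}
There is a word $\mathbf u$ with $\{y\}\mathbf u=\{0\}\mathbf u$ for all $y\in\mathcal E$.
\end{lem}

\begin{proof}
Let $\mathcal E_0$ be the union of the sets $\{0\}\mathbf w$ over all words. It consists of the endpoints of all paths from $0$ with $|\beta(B)D_t|<2$, because each such step is allowed for an open interval of letters. Clearly, $\mathcal E_0\mathbf w\subset\mathcal E_0$ for all $\mathbf w$.

By Lemma~\ref{Lzero} with $a_j=-\beta_j$, there is an $m$ such that each $y\in\mathcal E$ is joined to $0$ by a path $D^y$ of $m$ steps with $|\beta(B)D_t^y|<1$. Choose a regular $u$ so close to zero that all $D^y$ are allowed, and that every allowed step from $\mathcal E$ has $|\beta(B)D_t|\le1$. Let $\mathbf v$ consist of $m$ copies of $u$. If $D$ is an allowed path from $y$, then $D-D^y$ starts in $0$, has the same endpoint as $D$, and satisfies $|\beta(B)(D-D^y)_t|<2$. Hence,
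$$
0\in\{y\}\mathbf v\subset\mathcal E_0\qquad\text{for all }y\in\mathcal E.
$$
Now choose $\mathbf w$ such that $\mathcal E_0\mathbf w\setminus\{0\}\mathbf w$ has minimal cardinality. Suppose that this set is nonempty. Take $y\in\mathcal E_0$ with $\{y\}\mathbf w\not\subset\{0\}\mathbf w$, and take $\mathbf w'$ with $y\in\{0\}\mathbf w'$. Then $\{0\}\mathbf w'\mathbf w$ strictly contains $\{0\}\mathbf w$, whereas $\mathcal E_0\mathbf w'\mathbf w\subset\mathcal E_0\mathbf w$. This contradicts minimality. So $\mathcal E_0\mathbf w=\{0\}\mathbf w$, and $\mathbf u=\mathbf v\mathbf w$ has the required property.
\end{proof}

Let $J_1,\ldots,J_l$ be small closed intervals of regular letters around the letters of $\mathbf u$. On each of them, the allowed steps do not change, and their rounding weights are bounded below. We call the times $t+1,\ldots,t+l$ a \emph{block} if $U_{t+i}\in J_i$ and $|\epsilon_{t+i}|\le k_0$ for all $i$.

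If $k_0$ is large enough, a block has probability at least $c$ given $\F_{t-1}$. Indeed, $Z_t$ equals $(\alpha_1+\beta_1)\epsilon_t$ plus a function of $(Y_{t-1},R_t)$, where $\alpha_1=0$ if $p=0$. The number $\alpha_1+\beta_1$ is irrational. So whatever $(Y_{t-1},R_t)$ is, some value $|\epsilon_t|\le k_0$ puts an integer into $Z_t+J_1$. Then $R_{t+1}$ equals this integer with probability at least $\min_{J_1}\Lambda>0$. The same argument applies to the following steps. Consequently, the maximal number $N(i,j)$ of disjoint blocks in $(i,j]$ is stochastically larger than $\mathrm{Bin}(\lfloor(j-i)/(l+1)\rfloor,c)$.

Let $\G_{a,b}=\F_a\vee\sigma(X_{a+1},\ldots,X_b)$. Given $\G_{a,b}$, the process $(Y_t)$ is an inhomogeneous Markov chain. Its transition probabilities across a block are proportional to $M(y,y')\psi(y')$. Here, $M(y,y')$ is the total weight of the paths from $y$ to $y'$, and $\psi(y')$ is the probability of the later observations. By Lemma~\ref{Lword}, all rows of $M$ have the same support, and on it $c\le M\le1$. So any two rows of the transition matrix are comparable up to a fixed factor. By Doeblin's argument,
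\begin{equation}
\label{doeblin}
\text{each block contracts total variation distances by a factor }\rho.
\end{equation}

Let $a\le i\le j\le b$ and $\F^j=\sigma(Y_j,(X_t,\epsilon_t)_{t>j})$. Given $\G_{a,b}$, the $\phi$-mixing coefficient between $\F_i$ and $\F^j$ is at most $\rho^{N(i,j)}$. Their conditional maximal correlation is thus at most $2\rho^{N(i,j)/2}$ (Ibragimov, 1962). If $F$ is measurable for one of these two $\sigma$-fields and $\mathcal H$ is contained in the other, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{forget}
\big\|\E[F\mid\G_{a,b}\vee\mathcal H]-\E[F\mid\G_{a,b}]\big\|_2\le C\rho^{j-i}\|F\|_4.
\end{equation}

\subsection{Score and Hessian}
The first part of this step follows Bickel et al.\ (1998). Let $\ell_n^0(\theta)$ be the log-likelihood of $X_{1:n}$ given the true start $Y_0$, and put
$$
\textstyle\xi_{a,t}=\sum_{a<j\le t}\big(\E[\dot g_j\mid\G_{a,t}]-\E[\dot g_j\mid\G_{a,t-1}]\big).
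$$
Then $\nabla\ell_n^0(\theta_0)=\E[\sum_{t=1}^n\dot g_t\mid\G_{0,n}]=\sum_{t=1}^n\xi_{0,t}$. By \eqref{forget}, the $j$th summand of $\xi_{a,t}$ has $L^2$-norm at most $C\rho^{t-j}$, and it changes by at most $C\rho^{j-a}$ if $a$ is decreased. So there are limits $\xi_t$ with
\begin{equation}
\label{xi}
\|\xi_{a,t}-\xi_t\|_2\le C\rho^{t-a}.
\end{equation}
They are stationary ergodic martingale differences for the filtration $\bigcap_a\G_{a,t}$. Put $I=\E[\xi_t\xi_t^\top]$.

By the identity of Louis (1982),
$$
\textstyle\nabla^2\ell_n^0(\theta_0)=\sum_t\E[\ddot g_t\mid\G_{0,n}]+\sum_{t,u}\Cov[\dot g_t,\dot g_u\mid\G_{0,n}].
$$
By \eqref{forget}, the covariances have $L^1$-norm at most $C\rho^{|t-u|}$. Also by \eqref{forget}, for fixed $t-u$, all terms approach stationary ergodic sequences in $L^1$ as $t$ and $n-t$ grow. Hence, $n^{-1}\nabla^2\ell_n^0(\theta_0)$ converges in $L^1$ to a constant. By the law of total variance, $-\E[\nabla^2\ell_n^0(\theta_0)]$ is the covariance matrix of $\nabla\ell_n^0(\theta_0)$. So the constant is $-I$.

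Let $\Omega_n$ be the event that $|Y_0|\le\ln^2n$, that $\max_{1\le t\le n}|X_t|\le\ln^2n$, and that every subinterval of $[1,n]$ of length $\ln^3n$ contains $\ln^2n$ disjoint blocks. Its complement has negligible probability. Work on $\Omega_n$ with $|\theta-\theta_0|\le n^{-1/4}$. Then (S) applies with $M=C\ln^2n$ to all paths contributing to $\ell_n$ or $\ell_n^0$. So both functions are $C^3$, and \eqref{doeblin} remains valid at $\theta$ for blocks after time $C\ln\ln n$.

A derivative of order $k\le3$ of either function is a sum of joint conditional cumulants of at most $k$ derivatives of the $g_t$. Each cumulant is $O(\ln^Cn)$. If its time indices spread over more than $C\ln^3n$, it is a covariance across a long gap, and it is negligible by \eqref{doeblin}. Moreover, the conditional chains for $\ell_n$ and $\ell_n^0$ have the same transition probabilities and differ only in their initial laws. So their cumulants differ negligibly if all indices exceed $C\ln^3n$. Therefore,
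\begin{equation}
\label{third}
|\nabla^3\ell_n(\theta)|\le n\ln^Cn,\qquad|\nabla^k(\ell_n-\ell_n^0)(\theta)|\le\ln^Cn\quad(k=1,2).
\end{equation}
Without restriction to $\Omega_n$, both scores at $\theta_0$ have $L^4$-norm at most $n^C$, by (S) and \eqref{bound}. Altogether,
\begin{equation}
\label{expansion}
\Big\|\nabla\ell_n(\theta_0)-\sum_{t=1}^n\xi_t\Big\|_2=o(\sqrt n),\qquad
\sup_{|\theta-\theta_0|\le n^{-1/4}}\big|n^{-1}\nabla^2\ell_n(\theta)+I\big|=o_P(1).
\end{equation}

\subsection{Nonsingularity of the Information}
Suppose that $h^\top\xi_t=0$ almost surely. We show that $h=0$. In this step, $\dot\alpha$, $\dot\beta$, $\dot f$ and $\dot\kappa$ denote derivatives at $\theta_0$ in direction $h$.

Let $G$ be a function of $X_{1:m}$ of polynomial growth. By Lemma~\ref{Lcouple}(b), the derivative of $\E_\theta G$ in direction $h$ is the limit of $\sum_{a<t\le m}\E[G\,h^\top\xi_{a,t}]$ as $a\to-\infty$. The terms with $t>a/2$ are exponentially small in $|a|$ by \eqref{xi}. So are the others, by Lemma~\ref{Lcouple}(a) and $\|\xi_{a,t}\|_4\le C|a|$. Hence, \emph{every such expectation has derivative zero}.

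\emph{The AR-part.} For any bounded function $G$ of finitely many $X_u$ with $u<-q$, we have $\Cov_\theta[\alpha(B)X_0,G]=0$ for all $\theta$. Differentiation gives $\Cov[\dot\alpha(B)X_0,G]=0$. So $\E[\dot\alpha(B)X_0\mid X_u,u<-q]$ is constant. Let $\chi(z)=\sum_j\chi_jz^j=\dot\alpha(z)\beta(z)/\alpha(z)$. By both parts of \eqref{linear}, this conditional mean is $\sum_{j>q}\chi_j\epsilon_{-j}+O(1)$. The innovations are independent and unbounded, so $\chi$ is a polynomial. By coprimeness, $\alpha$ divides $\dot\alpha$. Since $\alpha_p\ne0$ by \eqref{dio} and $\dot\alpha(0)=0$, we get $\dot\alpha=0$. In particular, $W_t$ is a fixed function of the observations along the direction $h$.

\emph{A convolution identity.} Put $T_a=h^\top\sum_{a<j\le1}\dot g_j-(\dot f/f)(\epsilon_1)$, which is measurable for $(\F_0,R_1)$. Let
$$
T_a'=\E[T_a\mid\G_{a,0},R_1]-\E[T_a\mid\G_{a,0}].
$$
By \eqref{forget}, $\|T_a'\|_2\le C$. Define $\eta_a(k)=P(R_1=k\mid\G_{a,0})$ and $\eta_a'(k)=\E[T_a'\,\mathbf 1\{R_1=k\}\mid\G_{a,0}]$. Since $\epsilon_1$ is independent of $(\F_0,R_1)$,
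$$
h^\top\xi_{a,1}=\E\big[T_a'+(\dot f/f)(\epsilon_1)\mid\G_{a,1}\big]=\frac{(f*\eta_a'+\dot f*\eta_a)(X_1)}{(f*\eta_a)(X_1)}.
$$
Thus, $\E\sum_k|(f*\eta_a'+\dot f*\eta_a)(k)|=\E|h^\top\xi_{a,1}|\to0$, while $\E\sum_k\eta_a'(k)^2/\eta_a(k)=\|T_a'\|_2^2\le C$. By \eqref{window}, the supports of the $\eta_a$ have bounded diameter. Use Markov's inequality to select realizations for which the first sum tends to zero and the second stays bounded. Translate them into a fixed interval and pass to a limit. This yields a finitely supported pmf $\eta$, and a function $\eta'$ that vanishes wherever $\eta$ does, with $f*\eta'+\dot f*\eta=0$. For $\kappa(s)=\ln\E[e^{s\epsilon_t}]$ and small $|s|$, it follows that
\begin{equation}
\label{kdot}
\dot\kappa(s)=-\frac{\sum_k\eta'(k)e^{sk}}{\sum_k\eta(k)e^{sk}}.
\end{equation}
The right-hand side is analytic and bounded on all of $\R$.

\emph{The innovations.} Differentiate \eqref{lastlag} with $r=q$ in direction $h$. The left-hand side has derivative zero. By analyticity, $\dot\beta_q\kappa(s)+\beta_q\dot\kappa(s)$ is therefore linear in $s$ near zero. Suppose that $\dot\beta_q\ne0$. By \eqref{kdot}, $\kappa$ then continues analytically along $\R$ as a linear plus a bounded function. A power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem). Applied to both tails of $f$, this shows that $\kappa$ is finite on $\R$ and equals its continuation. Being convex, $\kappa$ must be linear, which contradicts $f>0$. So $\dot\beta_q=0$. Then the bounded function \eqref{kdot} is linear and vanishes at zero, so it vanishes identically. Hence $\dot f=0$, and (A2) gives $h_\lambda=0$.

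\emph{The MA-part.} The $U_t$ are uncorrelated with each other and with all innovations. So $\Cov_\theta[W_0,W_j]=\sigma_\epsilon^2\sum_i\beta_i\beta_{i+j}$ for $j\ge1$, where $\beta_0=1$ and $\sigma_\epsilon^2$ is the innovation variance. Differentiation shows that $\dot\beta\bar\beta+\beta\bar{\dot\beta}$ equals a constant $c_0$ on the unit circle, that is, $2\operatorname{Re}(\dot\beta/\beta)=c_0/|\beta|^2$. The function $\dot\beta/\beta$ is analytic on the closed unit disc and vanishes at zero. Averaging over the circle gives $c_0=0$, and then $\dot\beta=0$. So $h=0$, and $I$ is positive definite.

\subsection{Localization and Conclusion}
It remains to show that $\hat\theta_n$ enters the shrinking ball in \eqref{expansion}. Take $G=\nabla\ell_m(\theta_0)$, which is a function of $X_{1:m}$ of polynomial growth. By Lemma~\ref{Lcouple}(b), the Jacobian of $\theta\mapsto\E_\theta G$ at $\theta_0$ is
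$$
\textstyle\E[G\,\nabla\ell_m^0(\theta_0)^\top]+\sum_{t\le0}\E[G\,\dot g_t^\top].
$$
The first term is $mI+o(m)$ by \eqref{xi} and \eqref{expansion}. The summands of the second are bounded by $C\min\{\sqrt m,\,m^C\rho^{|t|}\}$, by \eqref{expansion} and Lemma~\ref{Lcouple}(a), so their sum is $o(m)$. Fix $m$ so large that the Jacobian is invertible. After shrinking $\mathcal N$,
$$
|\E_\theta G-\E_{\theta_0}G|\ge c\,|\theta-\theta_0|\qquad\text{for }\theta\in\mathcal N.
$$
Apply Lemma~\ref{Lnet} with $M_n=\ln^2n$. For $\theta\in\mathcal N$, let $\mathcal B_\theta=\{x\in\Xn:|\bar G_n-\E_\theta G|>n^{-1/3}\}$, and let $\mathcal B_\theta=\emptyset$ otherwise. By Lemma~\ref{Lcouple}(c) and consistency, with probability tending to one, $\bar G_n$ is within $n^{-1/3}$ of both $\E_{\hat\theta_n^\circ}G$ and $\E_{\theta_0}G$. On this event, $|\hat\theta_n-\theta_0|\le Cn^{-1/3}$.

So $\nabla\ell_n(\hat\theta_n)=0$ with probability tending to one. Now \eqref{expansion} gives part~(2) and
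$$
\textstyle\sqrt n\,(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_P(1),\qquad\Delta_n=n^{-1/2}\sum_{t=1}^n\xi_t.
$$
The martingale central limit theorem gives part~(1). By \eqref{third} and \eqref{expansion},
$$
\ell_n^0(\theta_0+h/\sqrt n)-\ell_n^0(\theta_0)=h^\top\Delta_n-\tfrac12h^\top Ih+o_P(1).
$$
The stationary pmf of $Y_0$ is continuous at $\theta_0$ by Lemma~\ref{Lcouple}(b), so it contributes $o_P(1)$ to the log-likelihood ratio. This is local asymptotic normality. Regularity follows from Le Cam's third lemma, which proves part~(3); see van der Vaart (1998, Chapters~6--9). \qed

\section{Proof of Theorem \ref{Tar}}
\label{Aar}
As $f_0>0$, the chain $(Y_t)$ is irreducible on $\Z^p$. So the stationary solution is ergodic and charges every state. By the assumptions, $m_\theta(y,x)$ is Lipschitz in $\theta$ with constant $C(1+|x|+|y|)^C$. Write the log-likelihood ratio against $\theta_0$ as $A_n(\theta)-\sum_tK(Y_{t-1},\theta)$. Here, $A_n(\theta)$ is a martingale, and $K(y,\theta)$ is the Kullback--Leibler divergence between the two transition laws from $y$.

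By (A2) and Pinsker's inequality, $K(0,\theta)\ge c|\lambda-\lambda_0|^2$. At the $i$th unit vector, the conditional mean is $\alpha_i$ plus the innovation mean. As second moments are bounded, $K$ is there at least $c$ times the squared difference of the conditional means. These $p+1$ states have positive frequencies, so eventually $\sum_tK(Y_{t-1},\theta)\ge cn|\theta-\theta_0|^2$ on $\Theta$.

Burkholder's inequality gives $\|A_n(\theta)-A_n(\theta')\|_r\le C_r\sqrt n\,|\theta-\theta'|$ for all $r\ge2$. By Kolmogorov's chaining argument, $\E\sup_{|\theta-\theta_0|\le\delta}|A_n(\theta)|\le C\sqrt n\,\delta$, and $A_n(\theta_0+h/\sqrt n)$ is tight on compact sets of $h$. Summing Markov's inequality over dyadic shells gives $\sqrt n\,(\tilde\theta_n-\theta_0)=O_P(1)$.

Next, $\sqrt n\,(m_{\theta_0+h/\sqrt n}-m_{\theta_0})\to\dot m_h$ in $L^2$, and $\E[\dot m_h\mid Y_0]=0$. So $A_n(\theta_0+h/\sqrt n)$ converges weakly to $\mathbb G(h)$. With $\Delta=m_\theta-m_{\theta_0}$, we have $K=\E[e^\Delta-1-\Delta\mid Y_0]$ and $e^\Delta-1-\Delta\le\Delta^2(1+e^\Delta)$. Hence, $nK(y,\theta_0+h/\sqrt n)$ is bounded by $C(1+|y|)^C|h|^2$, and it converges to $\frac12\E[\dot m_h^2\mid Y_0=y]$ locally uniformly in $h$. By the ergodic theorem, the local log-likelihood ratio converges to $\mathbb G(h)-\frac12\E[\dot m_h^2]$.

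The map $h\mapsto\dot m_h$ is injective: the state $0$ determines $h_\lambda$, and the derivatives of the conditional means then determine $h_\vt$. By homogeneity, $\E[\dot m_h^2]\ge c|h|^2$, so the maximum is attained. A continuous Gaussian process whose increments all have positive variance has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma~2.6). The argmax theorem (van der Vaart, 1998, Section~5.9) gives the claimed convergence.

For the two cases, write $f=f_0$, $y=Y_0$ and $e=X_1-\vt_0^\top y$. Direct differentiation gives
$$
\dot m_h=h^\top u+|h_\vt^\top y|\,v,\qquad v=\mathbf 1\{y\in\Gamma\}\,\frac{f(e-1)-2f(e)+f(e+1)}{2f(e)}.
$$
For $y\notin\Gamma$, $u$ is the ordinary score. For $y\in\Gamma$, its components are $u_\lambda=\nabla_\lambda\ln f(e)$ and $u_\vt=y\,\{f(e-1)-f(e+1)\}/\{2f(e)\}$.

If $\Gamma$ is empty, then $\dot m_h$ is linear in $h$. The above convergence is then local asymptotic normality of the conditional likelihood, uniformly on compact sets, with information $\E[uu^\top]$. So $\tilde\theta_n$ is asymptotically linear in the score, which proves part~(1).

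Let $\Gamma$ be nonempty. Then $\mathbb G(h)=h^\top\zeta+\sum_{y\in\Gamma}|h_\vt^\top y|\,\zeta_y$, where $(\zeta,(\zeta_y))$ is centered Gaussian with the covariances of $(u,(v\mathbf 1\{Y_0=y\}))$. The norm $|\zeta|+\sum_y|y||\zeta_y|$ is almost surely finite, since $Y_0$ has exponential tails. The support of a centered Gaussian measure on a separable Banach space contains its Cameron--Martin space (Bogachev, 1998, Section~3.6). So for every $F\in L^2$ and $\delta>0$, the following event has positive probability:
\begin{equation}
\label{support}
h\mapsto\mathbb G(h)-\E[F\dot m_h]\quad\text{has Lipschitz constant at most }\delta.
\end{equation}
First, take $F=\dot m_{h^*}$ with $h^*\notin H$. The function $\E[F\dot m_h]-\frac12\E[\dot m_h^2]$ has its unique maximum at $h^*$ and decreases quadratically at infinity. So for small $\delta$, \eqref{support} implies $\hat h\notin H$.

Second, let $F=\sigma_\epsilon^2-(e-\E[\epsilon_t])^2$ if $Y_0\in\Gamma$, and $F=0$ if $Y_0\notin\Gamma\cup\{0\}$. On $\{Y_0=0\}$, let $F$ be a linear combination of the components of $u_\lambda$, chosen such that $\E[Fu_\lambda]=0$; this is possible by (A2). Summation by parts gives $\E[Fu_\vt]=0$, and $\E[Fv\mid Y_0]=-1$ on $\{Y_0\in\Gamma\}$. Thus,
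$$
\E[F\dot m_h]=-\E\big[|h_\vt^\top Y_0|\,\mathbf 1\{Y_0\in\Gamma\}\big]\le-c\operatorname{dist}(h,H),
$$
and this function vanishes on $H$. On the event \eqref{support}, comparison with $h=0$ gives $|\hat h|\le C\delta$. On that ball, $\E[\dot m_h^2]$ has Lipschitz constant at most $C\delta$. So projecting $\hat h$ onto $H$ raises the objective by at least $(c-C\delta)\operatorname{dist}(\hat h,H)$. For small $\delta$, this forces $\hat h\in H$.

Hence, $0<P(\hat h\in H)<1$. A normal law gives probability zero or one to every subspace, which proves part~(2). \qed

\section{Proof of Theorem \ref{Tfast}}
\label{Afast}
For part~(1), we construct a pattern that does not occur under $\theta_0$, but that does occur under every nearby parameter that is far enough from the resonance. Condition (A1) holds, so $\hat\theta_n$ is consistent. Write $\omega=\alpha_1+\beta_1$ and $\varkappa=-\beta_1$ for the true values. By \eqref{region} and $\alpha_1<1$, we have $0<\omega\le\min\{\varkappa,1-\varkappa\}$. Let $0<\gamma<\gamma^*$, and choose $\eta>0$ with $\gamma+(1+\eta)^2(1-\gamma^*)<1-2\eta$. Put $m=\lceil(1+\eta)\ln n/\ln(1/a)\rceil$.

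Define the observable sequence
$$
r_1=\lceil\ln n\rceil,\qquad r_{t+1}=\lceil\omega X_t+\varkappa r_t\rceil,
$$
and let $A$ be the event that $(X_t,r_t)=(2,1)$ at $m$ consecutive times up to $n$. Under $\theta_0$, we have $Z_t=\omega X_t+\varkappa R_t$. So $R_1\le r_1$ implies $R_t\le r_t$ for all $t$, and then $(X_t,r_t)=(2,1)$ implies $\epsilon_t\ge1$. Hence,
\begin{equation}
\label{noA}
P(A)\le P(R_1>r_1)+na^m\to0.
\end{equation}

Under each $\theta$, the pair $(R_t,r_t)$ is a Markov chain. We first describe some of its moves under $\theta_0$. Given any target $j\in\Z$, there is an integer $x$ with $g=j-\omega x-\varkappa r_t\in[0,\omega)$. The outcome $X_t=x$ has positive probability. It gives $r_{t+1}=j$, and the difference $D_t=R_t-r_t$ moves to $\langle\varkappa D_t-g\rangle$. If $D_t\ne0$, then $\varkappa D_t-g$ lies strictly between $0$ and $D_t$. If $D_t=0$, it lies in $(-1,0]$. So for any target $j$, we can with positive probability decrease $|D_t|$, or keep $D_t=0$, or keep $D_t=1$. Any fixed finite collection of such moves has probabilities bounded below in a neighborhood of $\theta_0$.

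Now let $\theta$ lie in a small neighborhood $\mathcal N$ of $\theta_0$, and let $\delta=k^\top(\vt-\vt_0)$ satisfy $n^{-\gamma}\le|\delta|<1$. Replacing $k$ by $-k$ if necessary, assume $\delta>0$. From any state with $|R_t|,|r_t|\le C\ln^2n$, consider the following route under $\theta$.
\begin{enumerate}
\item A run of $C\ln\ln n$ zero innovations brings $(R,r)$ into a fixed finite set, whatever the roundings are. This has probability at least $(\ln n)^{-C}$.
\item A bounded number of the above moves leads to $R=r=k_1-k_2$, with probability at least $c$.
\item The innovation $k_2$ gives $(X,\epsilon)=k$. The next value of $r$ is then the integer $k^\top\vt_0$, whereas $Z=k^\top\vt_0+\delta$. So we reach $D=1$ with probability at least $c\delta$.
\item One move with target $1$ that keeps $D=1$ leads to $(R,r)=(2,1)$, with probability at least $c$.
\item From there, a zero innovation gives $X=2$, and the next $r$ is $\lceil2\omega+\varkappa\rceil=1$ by \eqref{region}. The next $R$ equals $2$ if $Z\in(1,2)$ is rounded up. This step has probability $b$ at $\theta_0$, so at least $b^{1+\eta}$ on $\mathcal N$. Repeating it $m$ times produces $A$.
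\end{enumerate}
The route takes $O(\ln n)$ steps. For large $n$, its probability is at least
$$
c\,(\ln n)^{-C}\,n^{-\gamma}\,b^{(1+\eta)m}\ \ge\ n^{-1+2\eta}.
$$
Take $M_n=\ln^2n$. As long as the observations are bounded by $M_n$, the states satisfy the required bound, by \eqref{bound}. There is room for $cn/\ln n$ successive attempts. So $P_{\theta,s}(X_{1:n}\in\Xn\setminus A)\le\exp(-n^\eta)$ for $s\in\Sn$ and large $n$.

Apply Lemma~\ref{Lnet} with $\mathcal B_\theta=\Xn\setminus A$ for these $\theta$, and $\mathcal B_\theta=\emptyset$ otherwise. Together with \eqref{noA} and consistency, it gives $|k^\top(\hat\vt_n-\vt_0)|\le n^{-\gamma}+C/n$ with probability tending to one. As $\gamma<\gamma^*<1$ was arbitrary, part~(1) follows.

For part~(2), note that the stationary law is unique and continuous in $\theta$ in total variation. Indeed, for $p=1$, the coupling in Lemma~\ref{Lcouple} contracts $\E|X_t'-X_t|$ by the factor $|\alpha_1|$ in each step after the first, without any arithmetic condition. Moreover, finite-time laws from a fixed start are continuous by Scheff\'e's lemma. So
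$$
\Psi_n(\theta)=\E_\theta\min\{1,\ \sqrt n\,|\hat\vt_n-\vt|\}
$$
is continuous on $\mathcal O$. The set $\{\liminf_n\Psi_n=0\}=\bigcap_j\bigcup_{n\ge j}\{\Psi_n<1/j\}$ is therefore a $G_\delta$-set. By part~(1) and $\gamma^*>1/2$, it contains all points of $\mathcal O$ with rational $\vt$, so it is dense. \qed

\end{document}
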